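# Cutoff Phase and Throughput of Saturated Aloha with Backoff: A Zero–One Law

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks how large the cutoff phase $K$ of $K$-exponential backoff must be for a saturated slotted Aloha network to escape congestion. We analyze the exact Markov chain of $n$ nodes, with a fixed retransmission factor $q\in(0,1)$ and immediate transmission of fresh packets. As $n\to\infty$, the stationary throughput tends to 0 if $K\le\log_{1/q}n+c\sqrt{\ln n}$. It tends to 1 if $K$ is finite and $K\ge\log_{1/q}n+C\sqrt{\ln n\,\ln\ln n}$. The positive constants $c$ and $C$ depend only on $q$. The transition therefore has a second-order term of size $\sqrt{\ln n}$, up to a factor $O(\sqrt{\ln\ln n})$. In particular, the throughput can collapse even when the nodes, if fully backed off, would have a vanishing total attempt rate. The usual fixed-point equation predicts zero throughput on both sides of this transition. Below the transition, the buffered network with equal input rates is unstable at every fixed positive load once $n$ is large.

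*Index Terms*—Slotted Aloha, exponential backoff, cutoff phase, saturation throughput, capture, metastability

## I. INTRODUCTION

Backoff allows the nodes of an Aloha network [1] to share a channel using only the outcomes of their own transmissions, and it has been standard since Ethernet [2]. In the $K$-exponential backoff studied by Lee and Dai [3], [4], a packet that has collided $i$ times is sent with probability $q^{\min(i,K)}$. Here $q$ is the retransmission factor and $K$ is the cutoff phase.

Much of the rigorous work concerns an infinite population or an infinite cutoff. With an infinite population, Aldous [5] proved binary exponential backoff unstable, and Goldberg and Lapinskas [6] extended this to all backoff protocols. With $n$ buffered nodes and $K=\infty$, binary exponential backoff is stable at small input rates [7] and unstable above $1/2$ for large $n$ [8].

Saturated networks, in which no buffer ever empties, are usually analyzed by treating the nodes as independent [9], [10]. Exact results show the limits of this approximation. Barletta and Borgonovo [11] proved that, for fixed $n$ and $K=\infty$, the saturated chain is transient and one node captures the channel. Combes, Mathieu and Bonald [12] found metastable exclusion of nodes when $K=\infty$ and fresh packets are sent with probability below one. Earlier studies of bistability in random access include [13] and [14]. To our knowledge, the stationary throughput of the exact chain has not been determined when $q$ is fixed and $K$ is close to $\log_{1/q}n$.

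Under the independence approximation, Lee and Dai [3, Theorem 6] obtain an *undesired stable point* $p_A$ for the probability of success in saturation. They show that $p_A\to0$ as $n\to\infty$ for fixed $q$ and $K$, and they note that the cutoff phase has to offset the number of nodes. This raises a question: how large must $K$ be before the actual network stops collapsing?

A natural guess is that $K-\log_{1/q}n\to\infty$ suffices, since the total attempt rate $nq^K$ of fully backed-off nodes then vanishes. The equation for $p_A$ suggests instead that $K$ must exceed $\log_{1/q}n$ by a constant factor. We show that both answers are wrong. For fixed $q$ and all large $n$, the saturation throughput $\hat\lambda_{sat}$ behaves as follows, with constants $c,C>0$ depending on $q$.

**Collapse (Theorem 1):** If $K\le\log_{1/q}n+c\sqrt{\ln n}$, then
$$\hat\lambda_{sat}\le(\ln n)^{-1/5}.$$

**Capture (Theorem 2):** If $\log_{1/q}n+C\sqrt{\ln n\,\ln\ln n}\le K<\infty$, then
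$$\hat\lambda_{sat}\ge1-e^{-\sqrt{\ln n}}.$$

The square root can be explained informally. Write $nq^K=e^{-D}$. The network has two long-lived regimes. In the congested regime, the attempts come mainly from the first $K/D$ phases. These hold a number of nodes exponential in $K/D$, so the lifetime of the regime is doubly exponential in $K/D$. In the captured regime, one node at a time holds the channel and almost every other attempt fails. The lifetime of this regime is doubly exponential in $D$. The longer-lived regime dominates, and the two lifetimes cross near $D=\sqrt K$.

Several ingredients have precedents. Well-populated phases sustain congestion in the proofs of [5] and [6], and potentials built from mean backoff times appear in [8]. The relation between a node's attempt probability and its age is standard; see [15]. Lemma 4 is a quantitative version of the capture argument of [11]. Our main additions are a potential in which the idle probability cancels between phases (Lemmas 1 and 3) and a multiscale analysis of capture (Lemmas 6–8).

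Section II sets up the model and two drift inequalities. Section III proves the collapse. Sections IV and V treat the persistence and the onset of capture. Section VI draws consequences, and Section VII concludes.

The following symbols are used throughout:

- $n$, $K$, $q$: number of nodes, cutoff phase, retransmission factor
- $b_i$, $x_i=q^{b_i}$: phase and rate of node $i$
- $G=\sum_ix_i$: attempt rate
- $\nu=nq^K$: smallest possible attempt rate (zero if $K=\infty$)
- $R_m$: sum of the rates after the $m$ largest are deleted; $R=R_1$
- $N_j$: number of nodes in phases $0,\dots,j$
- $I=\prod_i(1-x_i)$: probability of an idle slot
- $\mathcal DV$: expected one-slot change of a function $V$ of the state
- $c$, $C$: positive constants that depend only on $q$ and may vary between occurrences

## II. PRELIMINARY ANALYSIS

### A. Saturated Aloha with Backoff

In each slot, node $i$ transmits with probability $x_i$, independently of the others. A node that transmits alone succeeds and moves to phase 0. If several nodes transmit, each moves from phase $b$ to $\min(b+1,K)$, where $K\ge1$.

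A node in phase 0 is called the *leader*. After one slot there is at most one leader, and we consider only such states. A *retransmission slot* is a slot in which some node of positive phase transmits. Every collision is a retransmission slot, and the state changes only in retransmission slots.

For $n\ge2$ and $K<\infty$, the state with all nodes in phase $K$ is reachable from every state. The stationary distribution $\pi$ is therefore unique. A slot is a success exactly when the next state has a leader, so the long-run throughput is
$$\hat\lambda_{sat}=\pi(\text{there is a leader}).$$

Let $I_i=\prod_{l\ne i}(1-x_l)$ and $\delta=\max_iI_i$. Node $i$ succeeds with probability $x_iI_i$, and
$$I\le e^{-G},\qquad e^{-G/(1-q)}\le\delta\le e^{-R},\qquad I\le I_i\le\frac I{1-q}\ \text{ if }b_i\ge1. \tag{1}$$

The distribution of the nodes over the phases is described by
$$F_j=\sum_i\min(x_i,q^j),\qquad j\ge0.$$
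We have $F_0=G$, $F_K=\nu$, $F_j\le nq^j$, and
$$qF_j\le F_{j+1}\le F_j,\qquad F_j-F_{j+1}=(1-q)q^jN_j. \tag{2}$$
Only a success can increase $F_j$, and it does so by at most $q^j$.

Three elementary facts will be used repeatedly.

*(P1) Restarting.* Suppose that a count grows by at most one per slot, and that its expected remaining growth is at most $\mu$ given any history, where $\mu\ge1$. Then it reaches $y$ with probability at most $2e^{-cy/\mu}$. This follows by applying Markov's inequality after every $\lceil2\mu\rceil$ increments.

*(P2) Aging.* For $j\le K$, the probability that a given node has no success in the next $t$ slots and is then in a phase below $j$ is at most $2\exp(-ctq^j)$. Indeed, its mean time to succeed or reach phase $j$ is at most $\sum_{b<j}q^{-b}$, and (P1) applies.

*(P3) Jamming.* Suppose that $N$ nodes are in phases below $j\le K$. With probability at least $q^{2j^2N}$, the network reaches within $j$ slots a state in which no phase has decreased and $R$ is at most the initial value of $F_j$. If $N\le1$, this holds at once. Otherwise, let all $N$ nodes transmit in each of the next $j$ slots.

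### B. Two Drift Inequalities

Define
$$\Phi_k=\sum_i\frac1{q^{-k}+1/x_i},\qquad U_h=\sum_{k=1}^hq^{-k}\ln\Phi_k,\qquad \widehat{\mathcal D}U_h=\sum_{k=1}^hq^{-k}\frac{\mathcal D\Phi_k}{\Phi_k}.$$
Then $F_k/2\le\Phi_k\le F_k$, and concavity of the logarithm gives $\mathcal DU_h\le\widehat{\mathcal D}U_h$. We write $y_+=\max(y,0)$.

**Lemma 1.** *For every integer $1\le h\le K$,*
$$\widehat{\mathcal D}U_h\le hI-(1-\delta)\Big(\ln\frac G{F_h}-C\Big)_+, \tag{3}$$
$$\widehat{\mathcal D}U_h\le hI-\frac13\Big(1-\frac I{1-q}\Big)_+\Big(\ln\frac R{F_h}-C\Big)_+. \tag{4}$$

Proof: Put $w=q^{-k}$ and $W=1/x_i$. Node $i$ contributes $\varphi_k(i)=1/(w+W)$ to $\Phi_k$. Let
$$d_k(i)=\varphi_{k-1}(i)-\varphi_k(i)=\frac{(1-q)w}{(w+W)(qw+W)}.$$

If $b_i\ge1$, the node succeeds with probability $I/(W-1)$, and $\varphi_k(i)$ then rises by $(W-1)/((w+1)(w+W))$. The expected rise is at most $I\varphi_k(i)/w$. If $b_i<K$, the node collides with probability $(1-I_i)/W$, and $\varphi_k(i)$ then falls by $Wd_k(i)/w$. Hence
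$$\widehat{\mathcal D}U_h\le hI-\sum_{k=1}^h\ \sum_{i:\,b_i<K}(1-I_i)\frac{d_k(i)}{\Phi_k}.$$

A node in phase $K$ has $d_k(i)\le q^{K-k}\varphi_k(i)$. Such nodes therefore account for at most $1/(1-q)$ of the full sum
$$\sum_{k=1}^h\sum_i\frac{d_k(i)}{\Phi_k}=\sum_{k=1}^h\Big(\frac{\Phi_{k-1}}{\Phi_k}-1\Big)\ge\ln\frac{\Phi_0}{\Phi_h}\ge\ln\frac G{2F_h}.$$
This proves (3).

For (4), delete one node of largest rate. Let $\tilde\Phi_k$ be the sum over the remaining nodes, and let $b\ge1$ be their lowest phase. If $b\ge h$, then $R\le F_h$ and the last term of (4) vanishes. Otherwise, for $k\ge b$ we have $\tilde\Phi_k\ge q^k/2$, so $\Phi_k\le3\tilde\Phi_k$. The remaining nodes thus contribute at least
$$\frac13\ln\frac{\tilde\Phi_b}{\tilde\Phi_h}\ge\frac13\ln\frac R{2F_h}$$
to the full sum. Each of them has $I_i\le I/(1-q)$, and (4) follows. □

**Lemma 2.** *For every integer $1\le h\le K$, the function $Z_h=\sum_{k=0}^{h-1}q^{-k}\ln(1+N_k)$ satisfies*
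$$\mathcal DZ_h\ge\frac{(1-q)h^2I}{\ln((G+2)/F_h)}-Ch. \tag{5}$$

Proof: Let $u_k=q^{-k}(N_k+2)^{-1}\sum_{b_i>k}x_i$. A success from a phase above $k$ raises $\ln(1+N_k)$ by at least $1/(N_k+2)$. The expected gain of the $k$th term of $Z_h$ is therefore at least $Iu_k$.

For $k\ge1$, the decrease of $N_k$ is dominated by a binomial variable $B$ with parameters $N_k$ and $q^k$, and
$$E\ln\frac{1+N_k}{1+N_k-B}\le E\frac B{1+N_k-B}\le\frac{q^k}{1-q^k}.$$
For $k=0$, the logarithm falls by at most $\ln2$. Thus $\mathcal DZ_h\ge I\sum_ku_k-h/(1-q)$.

The numbers $E_k=F_k+2q^k$ satisfy $E_{k+1}/E_k=1-(1-q)/(1+u_k)$. Consequently,
$$\sum_{k<h}\frac{1-q}{1+u_k}\le\ln\frac{G+2}{F_h}.$$
The Cauchy–Schwarz inequality now bounds $\sum_k(1+u_k)$ from below and gives (5). □

## III. THROUGHPUT COLLAPSE

We show that a slowly decaying lower bound on the sequence $(F_j)$ sustains itself, and that it can be built up from a small group of nodes.

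Fix small constants $c_1$, $c_0$ and $c_*$, chosen in that order. Assume that $K$ is large and that
$$\nu\ge e^{-D},\qquad D=c_*\sqrt K. \tag{6}$$
Put $\varepsilon=1/\ln K$, $p_0=c_0\varepsilon$ and $p_1=10D/K$. For $p\in[p_1,p_0]$, define
$$a=\tfrac14\ln(\varepsilon/p),\qquad j_-=\lfloor a/p\rfloor,\qquad j_+=\lceil4D/p\rceil,\qquad \eta=c_1\varepsilon p,$$
$$f_j=\exp\{-a-(pj)^{1-\varepsilon}\}.$$
For $0\le y\le1$, let $\mathcal C(p,y)$ be the set of states with
$$F_j\ge(1+y\eta)f_j\quad\text{for all }j_-\le j\le K.$$

If $c_0$ is small, then $a\ge2$, $1/p\le j_-\le j_+\le K/2$, and
$$q^{-j_-}\ge K^{100},\qquad f_j\ge e^{-3pj}\ \ (j\ge j_-),\qquad f_j\le\nu/e\ \ (j\ge j_+). \tag{7}$$
The conditions with $j\ge j_+$ therefore hold in every state. Also $f_{j_-}\ge e^{-2a}=\sqrt{p/\varepsilon}$, so every state in $\mathcal C(p,0)$ satisfies
$$R\ge F_{j_-}-q^{j_-}\ge\tfrac12\sqrt{p/\varepsilon}. \tag{8}$$

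**Lemma 3.** *Assume (6), let $p\in[p_1,p_0]$, and start in $\mathcal C(p,1/2)$. For every integer $T\ge q^{-K}$, with probability at least $1-KT^2\exp(-q^{-j_-/2})$, the network stays in $\mathcal C(p,0)$ up to time $T$ and is in $\mathcal C(p,3/4)$ at time $T$.*

Proof: The unnumbered constants in this proof do not depend on $c_0$, $c_1$ or $c_*$. Fix $j\in[j_-,j_+]$. Call a state *critical* if it lies in $\mathcal C(p,0)$ and $F_j\le(1+\eta)f_j$. Steps 1–3 concern critical states.

*1) Drift of $F_j$.* Let $\beta=p(pj)^{-\varepsilon}$, so that $p/e\le\beta\le p$. Concavity of $(pj)^{1-\varepsilon}$ in $j$ gives
$$f_{j+m}\ge f_j\,(1-(1-\varepsilon)\beta m),\qquad m\ge-1. \tag{9}$$
Put $\beta^*=\beta$ if $j>j_-$, and $\beta^*=2\beta$ if $j=j_-$. In both cases $\ln(1/f_j)=a+\beta j\ge\beta^*j$.

The following identity can be checked one node at a time:
$$H:=q^{-j}\sum_i\min(x_i,q^j)^2=(1-q^2)\sum_{m\ge1}q^{m-1}(F_j-F_{j+m}).$$
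The terms with $j+m>K$ total at most $Cq^{K/2}f_j\le\eta f_j$. Applying (9) to the other terms yields
$$(1-q)H\le\big((1+q)(1-\varepsilon)\beta+C\eta\big)f_j. \tag{10}$$
In particular, $H\le Cpf_j$.

The expected gain of $F_j$ is at least
$$I\sum_{b_i>j}x_i(q^j-x_i)=Iq^j(F_j-H).$$
By (2), its expected loss is at most
$$(1-q)\sum_{b_i\ge j}x_i^2=q^j\big[(1-q)H-q(F_{j-1}-F_j)\big].$$
If $j>j_-$, then (9) gives $F_{j-1}-F_j\ge((1-\varepsilon)\beta-\eta)f_j$. If $j=j_-$, we use only $F_{j-1}\ge F_j$. In both cases,
$$\mathcal D(q^{-j}F_j/f_j)\ge(1-Cp)I-(1-\varepsilon)\beta^*-C\eta. \tag{11}$$

*2) Drift of the lower phases.* Let $h=j-\lceil\log_{1/q}(1/p)\rceil\ge1$. Since $q^jN_j\le H$,
$$F_h\le F_j+q^hN_j\le Cf_j. \tag{12}$$
Hence $\ln(G/F_h)\ge\beta^*j+\ln G-C$.

If $G$ exceeds a suitable constant, (3) gives $\widehat{\mathcal D}U_h\le jI-(1-\delta)\beta^*j$. Otherwise $\delta\ge c$ by (1), and we use $\widehat{\mathcal D}U_h\le jI$. In both cases,
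$$\widehat{\mathcal D}U_h/j\le I-\beta^*+Cp\delta. \tag{13}$$

*3) Canceling the idle probability.* Let $\kappa=C_2\sqrt{p\varepsilon}$, where $C_2$ is chosen below, and define
$$Y=\frac{q^{-j}F_j}{f_j}-\frac{1-\varepsilon/2}j\sum_{k=1}^hq^{-k}\ln\frac{\Phi_k}{f_j}-\kappa\delta\,\mathbf 1\{\text{there is a leader}\}.$$
Let $\Xi$ be the one-slot change of $Y$, with each change of $\ln\Phi_k$ replaced by the relative change of $\Phi_k$. The true change of $Y$ is at least $\Xi$. By (11) and (13), the first two terms contribute at least
$$(\varepsilon/2-Cp)I+\varepsilon\beta^*/2-C\eta-Cp\delta$$
to $E\Xi$. Choose $c_1$ so that $\varepsilon\beta^*/2-C\eta\ge\varepsilon p/10$.

If there is a leader, then $I=0$ and the last term of $Y$ has drift $\kappa\delta(1-\delta)$. By (1) and (8), this is at least $C_2p\delta/4$. We choose $C_2$ so that it covers $Cp\delta$.

If there is no leader, then $\delta\le I/(1-q)$, and the last term has drift $-\kappa\sum_ix_iI_i^2\ge-C\kappa I$. Since $p\le c_0\varepsilon$ and $\kappa\le C_2\sqrt{c_0}\,\varepsilon$, the term $\varepsilon I/2$ covers all the negative multiples of $I$ when $c_0$ is small. Thus, in every critical state,
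$$E\Xi\ge\varepsilon p/10. \tag{14}$$

The last two terms of $Y$ are small. By (2) and (12), $f_j/2\le\Phi_k\le Cq^{k-h}f_j$ for $k\le h$. Taking $c_0$ small compared with $c_1$, we obtain
$$|Y-q^{-j}F_j/f_j|\le Cq^{-h}/j+1\le Cp^2q^{-j}\le\eta q^{-j}/100. \tag{15}$$

*4) Concentration.* Let $\xi_i$ indicate that node $i$ transmits. In a critical state, $|\Xi|\le C/f_j+\sum_i\xi_iw_i$, where
$$w_i=\frac{\mathbf 1\{b_i\ge j\}}{f_j}+\frac1j\sum_{k=1}^h\frac{d_k(i)}{x_i\Phi_k}.$$
We have $w_i\le3/f_j$ and $\sum_ix_iw_i\le2+1/q$. Independence of the $\xi_i$ gives $E\exp(f_j|\Xi|)\le C$. Together with (14), this shows that for $\theta=c\varepsilon pf_j^2$,
$$Ee^{-\theta\Xi}\le1-\theta\varepsilon p/10+C\theta^2/f_j^2\le e^{-\theta\varepsilon p/20}.$$

Fix $t<t'$. By the exponential Markov inequality, the probability that all states at times $t,\dots,t'$ are critical and
$$Y_{t'}-Y_t\le(t'-t)\varepsilon p/20-\eta q^{-j}/20$$
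is at most $\exp(-\theta\eta q^{-j}/20)$. By (7), this is at most $\exp(-q^{-j/2})$.

Next, a slot lowers $F_j$ by at most $q^j$ times the number of transmitters in phases at least $j$. That number has mean at most $F_j$. From any state in $\mathcal C(p,0)$, the probability that $F_j$ loses more than a fraction $\eta/100$ of its value in one slot is therefore at most
$$\exp(2F_j-\eta F_jq^{-j}/100)\le\exp(-q^{-j/2}).$$

Exclude both kinds of event for all $j$ and all times up to $T$. The excluded probability is at most $KT^2\exp(-q^{-j_-/2})$.

*5) Conclusion.* Write $F_j=(1+\zeta\eta)f_j$. By (15), during any run of critical states,
$$\zeta_{t'}-\zeta_t\ge(t'-t)q^j/20-0.1.$$
Before the first exit from $\mathcal C(p,0)$, such a run begins either at time 0 with $\zeta\ge0.5$, or later with $\zeta\ge0.98$. Hence $\zeta\ge0.4$ throughout the run, and $\zeta\ge0.38$ one slot later. This holds for every $j$, so no exit occurs.

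A run beginning at time 0 cannot last until $T$, because $Tq^j\ge q^{-K/2}$. Therefore $\zeta\ge0.88$ at time $T$. □

**Theorem 1.** *For each $q\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$ and all $1\le K\le\log_{1/q}n+c\sqrt{\ln n}$,*
$$\hat\lambda_{sat}\le(\ln n)^{-1/5}.$$

Proof: If $K\le\frac12\log_{1/q}n$, then $G\ge\sqrt n$ in every state. The probability of a success is at most $Ge^{1-G}$, and the claim follows. Otherwise $K$ is of order $\ln n$, and (6) holds if $c$ is small compared with $c_*$.

Put $\rho=\frac12\sqrt{p_1/\varepsilon}$. We first show that states with $R<\rho$ are rare. Start from such a state, so that $G<2$.

*1) Seeding.* Let $M=\lceil q^{-j_+(p_0)}\rceil$. Then $K\le M<n$ and $\ln M\le CD\ln K$. Select $M$ nodes, beginning with the leader if there is one, and one further node as a helper. Require each selected node in turn to transmit alone and then to collide with the helper, with everyone else silent.

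During these $2M$ slots $G\le M+2$, so each prescribed slot has probability at least $q^{2K}e^{-(M+2)/(1-q)}$. The whole sequence has probability at least $\alpha=e^{-CM^2}$. It leaves $M$ nodes in phase 1. Thus $F_j\ge1$ for $1\le j\le j_+(p_0)$, and the state lies in $\mathcal C(p_0,1/2)$.

*2) Growth.* Lower $p$ from $p_0$ to $p_1$ in at most $K^2$ steps of size at most $K^{-2}$. A step from $p$ to $p'$ does not decrease $j_-$, and it multiplies each relevant $f_j$ by at most $e^{1/K}$. Since $\eta K\to\infty$, we have $\mathcal C(p,3/4)\subset\mathcal C(p',1/2)$.

Apply Lemma 3 with $T=\lceil q^{-K}\rceil$ at each value of $p$ before $p_1$. At $p_1$, apply it with
$$T_*=\big\lfloor\exp\big(\tfrac14q^{-j_-(p_1)/2}\big)\big\rfloor.$$
By (7), the total failure probability is below $1/2$. If there is no failure, (8) gives $R\ge\rho$ at all times from $2M$ to $T_*$.

*3) Comparing the time scales.* In the stationary chain, consider the event that $R<\rho$ at time $t$ and $R\ge\rho$ throughout $[t+2M,t+T_*]$. It has probability at least $\pi(R<\rho)\alpha/2$. It can occur for at most $2M$ out of any $T_*$ consecutive values of $t$. Hence
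$$\pi(R<\rho)\le4Me^{CM^2}/T_*.$$
With constants independent of $c_*$,
$$\ln M\le Cc_*\sqrt K\ln K,\qquad \ln\ln T_*\ge c\,\frac{K\ln K}D=\frac c{c_*}\sqrt K\ln K.$$
A small enough $c_*$ therefore gives $\pi(R<\rho)\le1/K$.

*4) Throughput.* Take stationary expectations in (5) with $h=K$. Since $F_K\ge e^{-D}$, we obtain $E_\pi[I;\,G\le\ln K]\le CD/K$. Using $I\le e^{-G}$ for larger $G$ gives
$$E_\pi[GI]\le CK^{-1/2}\ln K.$$

Leaders are created at rate at most $E_\pi[GI]/(1-q)$. When $R\ge\rho$, a leader collides with probability at least $\rho/2$. The rates of creation and removal are equal, so
$$\hat\lambda_{sat}\le\pi(R<\rho)+CE_\pi[GI]/\rho\le CK^{-1/4}\ln K.$$
This is below $(\ln n)^{-1/5}$ for large $n$. □

## IV. PERSISTENCE OF CAPTURE

This section shows that a state in which all but a few nodes are nearly silent lasts for a long time. Between interruptions, those few nodes behave as a small network without a cutoff, so we begin with such networks.

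Consider all networks with $K=\infty$ and $m'\le m$ nodes, and all their initial states. Let $\Gamma(m,L)$ be the supremum of the expected number of retransmission slots among the first $L$ slots. Let $\tau_m$ be the supremum of the expected time until $R\le q(1-q)/(2m')$.

**Lemma 4.** *For $m\ge1$ and $L\ge2$,*
$$\tau_m\le e^{Cm^2},\qquad\Gamma(m,L)\le Cm(\tau_m+m\ln L).$$

Proof: It suffices to treat exactly $m$ nodes. For the first bound, apply (P3) repeatedly with the least $j$ such that $mq^j\le q(1-q)/(2m)$.

For the second, divide time into trials. A trial first waits until $R\le q(1-q)/(2m)$. Let $v$ be a node of largest rate at that time. If $v$ is not the leader, wait for the next nonidle slot. This slot is a success of $v$ with probability at least $x_v(1-R)/G\ge1/(2m)$, and otherwise the trial ends. Once $v$ is the leader, the trial continues until another node transmits while $v$ has positive phase.

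During this last part, the other rates can only decrease. A slot $t$ in which $v$ leads is a collision with probability at most $R(t)$. After such a collision, the trial ends before $v$ leads again with probability at most $R(t)/q$. Counting time from the start of the last part, and summing over its slots, the probability that it ever ends is at most
$$\frac1qE\sum_t\Big(\sum_{i\ne v}x_i(t)\Big)^2\le\frac mq\sum_{i\ne v}E\sum_tx_i(t)^2\le\frac{mR(0)}{q(1-q)}\le\frac12.$$
Here $E\sum_tx_i(t)^2$ is the expected sum of the rates of node $i$ at its transmissions, and those rates decrease geometrically.

The expected number of trials is therefore at most $4m$. A node with no success makes at most $C\ln L$ transmissions in $L$ slots on average. Each such transmission accounts for at most two retransmission slots, namely the collision and the recovery of $v$. Each trial thus contributes at most $\tau_m+Cm\ln L$ in conditional expectation. □

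The next lemma shows that nearly silent nodes seldom take over the channel.

**Lemma 5.** *Let $\mathcal O$ be a set of nodes whose initial total rate is at most $\gamma$. For integers $m,X\ge1$, the probability that $m+1$ distinct members of $\mathcal O$ succeed by the $X$th retransmission slot is at most $(CX\sqrt\gamma)^m$.*

Proof: We may assume $\sqrt\gamma<q$. The members of $\mathcal O$ that have not yet succeeded always have total rate at most $\gamma$. Call a retransmission slot *exceptional* if it starts without a leader and one of the following holds:

1) $G\ge\sqrt\gamma$, and a member of $\mathcal O$ succeeds for the first time;

2) $G<\sqrt\gamma/q$, and a collision occurs.

Without a leader, a slot is a retransmission slot with probability at least $\min(G,1)/2$, and a collision with probability at most $G^2/2$. Given the past, each retransmission slot is therefore exceptional with probability at most $C\sqrt\gamma$.

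Consider a first success of a member of $\mathcal O$, other than the earliest one. If it is not exceptional, it starts with $G<\sqrt\gamma$. The preceding success left $G\ge1$, and a slot multiplies $G$ by at least $q$. A collision of type 2) must therefore have occurred between the two successes.

Thus $m+1$ first successes require $m$ distinct exceptional slots. A union bound over their positions completes the proof. □

Fix a sufficiently small constant $g_*>0$, and put $L(g)=2\lceil g^{-1.1}\rceil$. Call a pair $(g,m)$ *admissible* if
$$0<g\le g_*,\qquad40\le m\le g^{-1/250},\qquad\Gamma(2m,L(g))\le g^{-0.05}. \tag{16}$$

**Lemma 6.** *Let $(g,m)$ be admissible, let $\nu\le g/2$, and suppose that $R_m\le g$ initially. Let $T\le g^{-m/20}$ be a positive multiple of $L=L(g)$, and divide the first $T$ slots into blocks of length $L$. With probability at least $1-g$, both of the following hold:*

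*a) Each block contains fewer than $X=\lceil g^{-0.2}\rceil$ retransmission slots, and contains a time at which $R\le g^{0.8}$.*

*b) At time $T$, $R_m\le G^\circ+\nu+g^{1.05}$, where $G^\circ$ is the total rate at time $T$ of the nodes that have had no success.*

Proof: First consider one block that starts with $R_m\le2g$.

*1) Few retransmission slots.* Declare the $m$ nodes of largest rate *active*, and let every other node become active when it succeeds. Stop at the end of the block, or earlier if $m+1$ new nodes have become active.

Call a slot an *interruption* if an inactive node or a node in phase $K$ transmits. Each slot is an interruption with conditional probability at most $3g$. Until the next interruption, the active nodes evolve as a network of at most $2m$ nodes with $K=\infty$. Given any history, the expected number of retransmission slots remaining up to the stop is therefore at most
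$$(1+3gL)\,(\Gamma(2m,L)+1)\le Cg^{-0.15}.$$

By (P1), their number reaches $X$ with probability at most $2\exp(-cg^{-0.05})$. By Lemma 5, the probability of an early stop within $X$ retransmission slots is at most $(Cg^{0.3})^m$. Outside these events, the block has fewer than $X$ retransmission slots, and at most $2m$ distinct nodes succeed in it.

*2) Few successful nodes in the second half.* While $R>g^{0.8}$, each slot is a retransmission slot with probability at least $g^{0.8}/2$. By a Chernoff bound, the probability that this lasts through the first half of the block with fewer than $X$ such slots is at most $\exp(-cg^{-0.3})$.

At the first time that $R\le g^{0.8}$, apply Lemma 5, with $m-1$ in place of $m$, to all nodes except one of largest rate. Outside a further event of probability $(Cg^{0.2})^{m-1}$, at most $m$ distinct nodes succeed in the second half of the block.

For small $g_*$, the failure probabilities in Steps 1 and 2 total at most $g^{m/10}$.

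*3) Joining the blocks.* Define the *age* of a node as the time since its last success, or since time 0 if it has had none. Consider the $m$ nodes of largest rate at time 0, together with all nodes that have succeeded. We require that, up to time $T$, each of them has rate at most
$$\max(q^K,\ g^{-0.02}/y)\quad\text{whenever its age is }y\ge L/2. \tag{17}$$
By (P2) and a union bound over starting times and ages, this fails with probability at most $2T(T+m)\exp(-cg^{-0.02})$. That is at most $g/2$, since $\ln T\le g^{-0.01}$.

Suppose that (17) holds and that no block so far has failed. At the end of the current block, delete the at most $m$ nodes that succeeded in its second half. Any other node whose last success was in the $r$th most recent block has age at least $rL/2$, and there are at most $2m$ such nodes for each $r$. The undeleted nodes covered by (17) thus have total rate at most
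$$\nu+Cmg^{-0.02}(\ln T)/L\le\nu+g^{1.05}.$$

All remaining nodes have had no success and have total rate at most $g$. Hence $R_m\le2g$, and the next block can be treated in the same way. The same estimate gives b) at time $T$. The total failure probability is at most $Tg^{m/10}+g/2\le g$. □

## V. ONSET OF CAPTURE

We now bound the time needed to reach capture from an arbitrary state. The drift inequalities produce states in which $F_j$ decays with $j$. From such a state, jamming the first few phases starts a capture, and Lemma 6 carries it through the deeper phases.

**Lemma 7.** *The following holds for every sufficiently large constant $A$. Let $J$ be an integer with $1\le J\le K\le\infty$. Suppose that $nq^J\le e^{-D}$ with $D>0$, and put $p=D/J$. For some $\ell>0$ and all $s\ge0$, define*
$$\ell_s=1.04^s\ell,\quad g_s=e^{-\ell_s},\quad j_s=\Big\lceil\frac{A(s+1)^2\ell_s}p\Big\rceil,\quad m_s=\Big\lceil\frac{A^2(s+1)^2}p\Big\rceil.$$
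*Suppose that $j_0\le J$ and that all pairs $(g_s,m_s)$ are admissible. Then, from any state, the first time $\sigma$ at which $R\le e^{-D/2}$ satisfies*
$$E\sigma\le q^{-2J}\exp(q^{-2j_0}). \tag{18}$$

Proof: The assumptions give $p\le\ln(1/q)$, $q^{-j_s}\ge g_s^{-A}$ and $D\ge A\ell$. Call a state *good* if $F_{j_s}\le g_s^2$ for every $s$ with $j_s\le J$.

*1) From a good state to capture.* Let $s_*$ be the first index with $\ell_s\ge0.7D$, and put $j'_s=\min(j_s,J)$. For $s\le s_*$ we have $e^{-D}\le g_s^{1.3}$. In a good state, therefore,
$$F_{j'_s}\le g_s^{1.3},\qquad\nu\le g_s^{1.3},\qquad q^{-j'_s}\ge g_s^{-1.3}\qquad(s\le s_*). \tag{19}$$

At most $q^{-j_0}$ nodes are in phases below $j_0$. By (P3), with probability at least $q^{2j_0^2q^{-j_0}}$, we reach $R\le g_0$ without increasing any $F_j$.

Now run stages $s=0,\dots,s_*-1$. Stage $s$ starts with $R_{m_s}\le g_s$. Write $j=j'_{s+1}$, and let the length $T_s$ of the stage be the least multiple of $L(g_s)$ that is at least $q^{-1.01j}$. By (19), $T_s\le2q^{-1.01j}$. For large $A$,
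$$\ln T_s\le CA(s+1)^2\ell_s/p\le m_s\ell_s/20,$$
so Lemma 6 applies.

At the start of the stage, $F_j\le2g_{s+1}^{1.3}$. If $j=J$, this holds in every state. Otherwise, the earlier stages lasted at most $Cq^{-1.01j_s}$ slots. Since $j_{s+1}\ge1.04(j_s-1)$, they raised $F_j$ by at most $Cq^{0.03j_s}\le g_{s+1}^{1.3}$.

At most $q^{-j}$ nodes start the stage below phase $j$. By (P2), all of them succeed or reach phase $j$ during the stage, except with probability $2q^{-j}\exp(-cq^{-0.01j})\le g_s$. In that case $G^\circ$ is at most the value of $F_j$ at the start of the stage. Lemma 6 then gives, at the end of the stage,
$$R_{m_{s+1}}\le R_{m_s}\le3g_{s+1}^{1.3}+g_s^{1.05}\le g_{s+1}.$$

Finally, apply Lemma 6 for one block with the pair $(g_{s_*},m_{s_*})$. This yields a time at which $R\le g_{s_*}^{0.8}\le e^{-D/2}$.

The failure probabilities after the jamming step total at most $\sum_s2g_s\le1/2$. Since $s_*\le C\ln D$, the whole procedure takes fewer than $q^{-1.5J}$ slots. It succeeds with probability at least
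$$\tfrac12q^{2j_0^2q^{-j_0}}\ge\exp(-q^{-2j_0}).$$
Restarting at the next good state after each failure, we obtain
$$E[\text{number of visits to good states before }\sigma]\le q^{-1.5J}\exp(q^{-2j_0}). \tag{20}$$

*2) Time spent in the other states.* For a small constant $c_2$, independent of $A$, let
$$V=\frac{U_J}J-c_2p\sum_{s:\,j_s\le J}\frac{Z_{j_s}}{(s+1)^2j_s}.$$
Before $\sigma$ we have $\ln(R/F_J)\ge D/2$, so (4) gives $\mathcal DU_J/J\le C_3I-p/7$. Combining this with (5),
$$\mathcal DV\le-\frac p{14}+I\Big(C_3-c\sum_{s:\,j_s\le J}\frac{A\ell_s}{\ln((G+2)/F_{j_s})}\Big). \tag{21}$$

If $G\ge\ell$, then $I\le g_0\le1/m_0\le p/A^2$, and $\mathcal DV\le-p/28$ for large $A$. If $G<\ell$ and the state is not good, then for some $s$ the denominator in (21) is at most $\ln(\ell+2)+2\ell_s\le3\ell_s$. The bracket is then negative for large $A$. Thus, before $\sigma$,
$$\mathcal DV\le-p/28+C_3\mathbf 1\{\text{the state is good}\}. \tag{22}$$

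We may assume $\sigma>0$. Before $\sigma$ we have $R>nq^J$, so some node is below phase $J$. Up to and including time $\sigma$, therefore, $q^J/2\le\Phi_k\le n\le q^{-J}$ for $k\le J$. It follows that $|V|\le CJq^{-J}$.

Sum (22) up to time $\min(\sigma,t)$, use (20), and let $t\to\infty$. This gives
$$E\sigma\le\frac Cp\Big(Jq^{-J}+q^{-1.5J}\exp(q^{-2j_0})\Big).$$
Since $1/p\le J$ and $J$ is large, (18) follows. □

Fix such an $A$, large enough that $m_0\ge40$ whenever $p\le\ln(1/q)$. We use Lemma 7 twice. The first application improves the crude bound of Lemma 4, which lets Lemma 6 handle much larger groups of active nodes.

**Lemma 8.** *For $m\ge1$ and $L\ge2$, $\Gamma(m,L)\le Cm^{11}\ln L$. Consequently, for all sufficiently small $g$, every pair $(g,m)$ with $40\le m\le g^{-1/250}$ is admissible.*

Proof: Take $n=m$ large, $K=\infty$, $D=4\ln m$ and $J=\lceil5\log_{1/q}m\rceil$. Then $p\ge c$, so $m_s\le C(s+1)^2$. Lemma 4 gives
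$$\Gamma(2m_s,L(g_s))\le\ell_s\exp(C(s+1)^4).$$
Since $\ell_s$ grows geometrically, a sufficiently large constant $\ell$ makes all pairs $(g_s,m_s)$ admissible.

Now $j_0$ is bounded. By Lemma 7, the expected time to reach $R\le m^{-2}$ is at most $Cm^{10}$. Small networks are covered by Lemma 4, so $\tau_m\le Cm^{10}$ for all $m$. The bound on $\Gamma$ follows from Lemma 4, and the last assertion holds because $11/250<0.05$. □

**Theorem 2.** *For each $q\in(0,1)$ there is $C_*$ such that, for all sufficiently large $n$ and all finite $K\ge\log_{1/q}n+C_*\sqrt{\ln n\,\ln\ln n}$,*
$$\hat\lambda_{sat}\ge1-e^{-\sqrt{\ln n}}.$$

Proof: *1) Reaching capture.* Take
$$J=\big\lfloor\log_{1/q}n+C_*\sqrt{\ln n\,\ln\ln n}\big\rfloor,\qquad D=-\ln(nq^J),\qquad\ell=1000\ln J.$$
For large $n$ and all $s$,
$$m_s\le2A^2(s+1)^2J\le J^{4\cdot1.04^s}=g_s^{-1/250}.$$
All pairs $(g_s,m_s)$ are therefore admissible by Lemma 8. Moreover,
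$$j_0\le CJ\ln J/D\le CD/C_*^2,$$
with constants independent of $C_*$. Choose $C_*$ so large that $q^{-2j_0}\le e^{D/1000}$. Then $j_0\le J$, and Lemma 7 gives $E\sigma\le\exp(2e^{D/1000})$ from every state.

*2) Remaining in capture.* Put $g=e^{-D/2}$ and $m=\lfloor e^{D/500}\rfloor$. This pair is admissible, and $\nu\le e^{-D}\le g/2$. Let $T$ be the largest multiple of $L=L(g)$ not exceeding $g^{-m/20}$. Then $T\ge e^m$, so $E\sigma\le gT$.

Start from $\pi$ and apply Lemma 6 at time $\sigma$. The stationary probability $r$ of a retransmission slot satisfies
$$rT\le E\sigma+gT+XT/L.$$
Hence $r\le Cg^{0.9}$.

*3) Idle slots.* Consider the drift of $1/G$, which is bounded because $K$ is finite. Let $\chi\le G^2/2$ be the probability of a collision in the current state. Collisions raise $1/G$ by at most $C\chi/G\le C\sqrt\chi$ on average, and successes never raise it. When $G\le1/2$, a success has probability at least $G/2$ and lowers $1/G$ by at least $1/(2G)$. The stationary drift is zero, so
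$$\pi(G\le1/2)\le CE_\pi\sqrt\chi\le C\sqrt r.$$

A state with no leader and $G>1/2$ produces a retransmission slot with probability at least $1-e^{-1/2}$. Such states have stationary probability at most $Cr$. Therefore
$$1-\hat\lambda_{sat}\le C\sqrt r\le Ce^{-0.225D}\le e^{-\sqrt{\ln n}}$$
for large $n$. □

## VI. DISCUSSIONS

Theorem 1 carries over to the buffered network of [3], in which the nodes have infinite buffers and independent Bernoulli arrivals of rate $\hat\lambda/n$.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\hat\lambda>(\ln n)^{-1/5}$. Starting from empty buffers, all queues grow linearly with positive probability. In particular, the buffered network is unstable.*

Proof: Run the saturated chain from the state with all nodes in phase $K$, alongside the arrival processes. By symmetry, each node succeeds at the long-run rate $\hat\lambda_{sat}/n<\hat\lambda/n$. For some $B$, there is thus positive probability that no node's successes ever exceed its arrivals by $B$.

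On this event, a buffered network started in the same phases with more than $B$ packets per node never empties a buffer. It coincides with the saturated network, and its queues grow linearly. Such a starting state is reachable from empty buffers by simultaneous arrivals and repeated collisions. □

We next compare our results with the undesired stable point. By [3, eq. (93)], $p_A$ solves
$$-\ln p\,\Big(p\sum_{i=0}^{K-1}z^i+z^K\Big)=n,\qquad z=\frac{1-p}q, \tag{23}$$
and the predicted saturation throughput is $-p_A\ln p_A$.

**Corollary 2.** *Fix $q$, and let $K=(1+o(1))\log_{1/q}n$ satisfy the assumption of Theorem 2. As $n\to\infty$, the throughput predicted by (23) tends to 0, whereas $\hat\lambda_{sat}\to1$.*

Proof: Fix $p'\in(0,1)$. For $p\ge p'$, the left side of (23) is at most
$$\ln(1/p')\,(K+1)\max\{1,((1-p')/q)^K\}=o(n).$$
Hence $p_A\to0$. The second assertion is Theorem 2. □

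For example, $K=\lceil\log_{1/q}n+(\ln n)^\gamma\rceil$ gives limiting throughput 0 when $0<\gamma<1/2$, and limiting throughput 1 when $1/2<\gamma<1$. In both cases $nq^K\to0$ and (23) predicts 0.

These statements concern the stationary distribution of large networks. The proofs use very long time scales, and a simulation of moderate length may show only the regime in which it starts. Theorem 2 is a result on saturation. It does not establish stability or a delay bound for the buffered network, where emptied nodes re-enter at phase 0.

## VII. CONCLUSIONS

For every fixed retransmission factor, the stationary throughput of a large saturated network with $K$-exponential backoff passes from 0 to 1 at
$$K=\log_{1/q}n+(\ln n)^{1/2+o(1)}.$$
The transition comes from a competition between congestion and capture, which the independence approximation does not detect.

Our two bounds on the second-order term differ by a factor of order $\sqrt{\ln\ln n}$, and we have not determined the throughput between them. We also leave open whether the maximum stable throughput of the buffered network approaches 1 at the same cutoff phase.
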